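# Personal Horizons from Conformal Survival Bands: Exact Error Rates and Optimal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal survival band is calibrated at a time shared by all patients. Each patient, however, receives a whole curve and can read from it a personal horizon: the last time at which the band certifies low risk. We ask how often patients fail before their own horizon, and what it costs to control this error. For the bands of Sesia and Svetnik at level $\alpha\le 1/2$, with correct models and large samples, the worst-case error is exactly $\alpha\{\log(1/(2\alpha))+3/4+\alpha\}$. With a misspecified survival model it can approach one. We then construct horizons that control the false coverage rate among the patients certified to each time, in finite samples and without a multiplicity correction across times, if either the censoring model or the survival model is correct. Finally, we determine the exact minimax trade-off between this guarantee and the number of patients certified. Matching optimal screening at level $\alpha$ at every time requires, in the worst case, the level $\beta\approx\sqrt{2\alpha}$ that solves $\beta+(1-\beta)\log(1-\beta)=\alpha$, and every larger level suffices.

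## 1 Introduction

### 1.1 Background and Motivation

Sesia and Svetnik (2025a) turn a black-box survival model into a band for each patient in a test cohort. At every time $t$, they compute conformal p-values for the hypotheses that the patients fail by $t$, and apply the Benjamini–Hochberg (BH) adjustment. The lower curve of the band is one minus the adjusted p-value. Among the patients whose lower curve exceeds 90% at a fixed time, about 90% or more survive beyond that time. This is a guarantee on the false discovery rate (FDR).

Drawing these results as individual curves invites another reading. A patient can follow the 90% line until it meets the lower curve and conclude, "I am low-risk until month 31." A clinic might schedule the next examination for that month. We call this time the patient's *personal horizon*.

The FDR guarantee does not cover this reading. At a fixed time, very safe patients offset the risk of those near the selection boundary. As time advances, patients take turns at the boundary, and each personal horizon is read at exactly that moment. Can personal horizons be trusted, and how much screening power must be given up to make them trustworthy?

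### 1.2 Preview of Our Contributions

We give three answers.

1. **The error of existing bands (Theorem 1 and Proposition 2).** We compute the exact worst-case probability of failing before one's personal horizon. For a 90% band with correct models, it is 24.6% in large cohorts. It can approach 100% if the model is misspecified, or if the most powerful conformal selection score is used with a correct model.

2. **A band that supports both readings (Theorems 3 and 4).** We require that, for each $t$, the patients whose horizon is at least $t$ outlive *their own* horizons at rate $1-\beta$. We call this *horizon calibration*. It implies FDR control at every time and marginal coverage of the personal horizon. A recursion over time achieves it in finite samples. The resulting curves are monotone, never cross, and converge to the true survival curve when the models are correct.

3. **The exact price of horizon calibration (Theorem 5).** Suppose we want to certify, at every time, a fraction $c$ of the number certified by an oracle that screens optimally at level $\alpha$ for that time alone. We find the smallest level $B(\alpha,c)$ that permits this for every distribution. Full yield costs a square root: $B(\alpha,1)\sim\sqrt{2\alpha}$ as $\alpha\to0$. Partial yield is much cheaper: for $\alpha\le0.15$, doubling the level retains exactly $1/(2\log2)\approx72\%$. Our algorithm attains every level above $B(\alpha,c)$. No procedure attains a lower one, even with knowledge of the distribution.

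### 1.3 Related Work

The bands we study extend the conformal selection method of Jin and Candès (2023). Sesia and Svetnik (2025b) develop doubly robust and high-probability versions for one common horizon. Song et al. (2026) bound false discovery proportions simultaneously over rejection thresholds, with the outcome thresholds held fixed. Conformal lower predictive bounds for survival times (Candès et al., 2023; Gui et al., 2024) have marginal coverage, but do not control errors among the patients with large bounds.

Soloff et al. (2024) emphasize that BH rejections near the boundary can be unreliable. Theorem 1 measures how this effect accumulates over time. Its part (a) is a finite-sample counterpart of a known bound on Kendall distributions under positive regression dependence (Capéraà et al., 1997). Part (b) needs a different argument, because the BH threshold changes with time.

Horizon calibration is a family of false coverage rate (FCR) constraints (Benjamini and Yekutieli, 2005). Conformal inference after selection has been developed by Bao et al. (2024), Gazin et al. (2025), Jin and Ren (2025), and Li et al. (2026). The closest work is that of Solomon et al. (2026), who optimize and calibrate prediction sets under one FCR constraint. Each step of our recursion uses their estimate of the false coverage proportion. These methods tailor the bounds to the selection criterion, so changing the required survival time changes a patient's bound. We instead give each patient one bound that meets the constraints for all times.

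Our validity proof extends the usual leave-one-out argument. Its use of data-dependent shrinking sets is related to Gui et al. (2025). We handle censoring by rejection sampling, as Park et al. (2022) do for covariate shift. Our benchmark is the marginal FDR oracle of Sun and Cai (2007); see Nie and Wu (2023) for its relation to FDR optimality. We are not aware of earlier work on the constant in Theorem 1(b) or the trade-off in Theorem 5.

## 2 Methods

### 2.1 Problem Setup and Assumptions

Let $(X_i,T_i,C_i)$, $i\in[n+m]$, be i.i.d. triples of covariates, event times $T_i>0$, and censoring times. For the $n$ calibration patients we observe $X_i$, $\tilde T_i=T_i\wedge C_i$, and $E_i=\mathbb I[T_i<C_i]$. For the $m$ test patients we observe only $X_{n+j}$.

Write $F(t\mid x)=\mathbb P[T\le t\mid X=x]$ and $S_C(t\mid x)=\mathbb P[C>t\mid X=x]$. Their estimates $\hat F=1-\hat S_T$ and $\hat S_C$ come from independent training data and are treated as fixed. Bands are evaluated on an arbitrary finite grid $t_1<\dots<t_K$, with $t_0=0<t_1$. We abbreviate $F_k(x)=F(t_k\mid x)$ and $\hat F_k(x)=\hat F(t_k\mid x)$.

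A *procedure* maps the observed data, and possibly independent randomness, to horizons $\tau_1,\dots,\tau_m\in\{t_0,\dots,t_K\}$. The patients certified to time $t_k$ form the set $\mathcal R_k=\{j:\tau_j\ge t_k\}$. Define the *personal error* and the FCR at $t_k$ by

$$
\mathrm{PE}=\frac1m\sum_{j=1}^m\mathbb P[T_{n+j}\le\tau_j],\qquad
\mathrm{FCR}_k=\mathbb E\left[\frac{\#\{j\in\mathcal R_k:T_{n+j}\le\tau_j\}}{|\mathcal R_k|\vee1}\right].
$$

A procedure is **horizon-calibrated at level $\beta$** if $\mathrm{FCR}_k\le\beta$ for every $k\in[K]$.

This covers both readings of a band. A member of $\mathcal R_k$ who fails by $t_k$ also fails by $\tau_j$, so the FDR at $t_k$ is at most $\mathrm{FCR}_k$. Also, $\mathrm{PE}\le\mathrm{FCR}_1$. Beyond these two consequences, the definition prevents errors from concentrating among the patients who were promised the longest survival.

The following assumptions are used only where stated.

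- **(A1)** The censoring model is correct: $T\perp C\mid X$ and $\hat S_C=S_C$.
- **(A2)** The survival model is correct: $\hat F=F$.

### 2.2 Preliminaries: Review of Conformal Survival Bands

In this subsection and the next, assume $0<\hat F_k<1$, as Sesia and Svetnik (2025a) do. With $\hat w_i=1/\hat S_C(T_i\mid X_i)$, define

$$
\hat H_k(v)=\frac{1+\sum_{i\le n}E_i\hat w_i\,\mathbb I[T_i\le t_k,\ \hat F(T_i\mid X_i)\le v]}{1+\sum_{i\le n}E_i\hat w_i},\qquad
\hat G_k(v)=\frac{\#\{j:\hat F_k(X_{n+j})\le v\}}m. \tag{1}
$$

Their right-tail p-value for patient $j$ is $\hat H_k(\hat F_k(X_{n+j}))$. The lower curve at $t_k$ is at least $1-\alpha$ exactly when BH (Benjamini and Hochberg, 1995) selects $j$ at level $\alpha\in(0,1)$. Since $\hat H_k$ is nondecreasing, this happens if and only if

$$
\hat H_k(v)\le\alpha\,\hat G_k(v)\quad\text{for some }v\in[\hat F_k(X_{n+j}),1]. \tag{2}
$$

The personal horizon $\tau_j$ is the largest $t_k$ at which (2) holds, or zero if there is none.

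We also consider two variants. The *clipped* band replaces $\hat F(T_i\mid X_i)$ in (1) by $\hat F_k(X_i)$; this is the score that Jin and Candès (2023) recommend for power. The *conservative* band, described in Section 2.6 of Sesia and Svetnik (2025a), is widened to contain the fitted curve. This adds the requirement $\hat F_k(X_{n+j})\le\alpha$ to (2).

### 2.3 The Personal Error of Existing Bands

**Theorem 1.** *Assume (A2), with $F(\cdot\mid x)$ continuous, and consider the horizons defined by (2).*

*(a) Without censoring, $\mathrm{PE}\le\alpha\{1+\log(1/\alpha)\}$ for all $n$, $m$, and grids. For $m=1$, no smaller constant holds for all $n$, distributions, and grids.*

*(b) Assume (A1), $S_C(T\mid X)>0$ almost surely, and $\alpha\le1/2$. Then*

$$
\sup\ \limsup_{n,m\to\infty}\mathrm{PE}=\Gamma(\alpha):=\alpha\left\{\log\frac1{2\alpha}+\frac34+\alpha\right\},
$$

*where the supremum is over distributions and grids. It is approached by uncensored log-normal models.*

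Thus a correct model incurs a logarithmic inflation, however fine the grid. The conservative band removes this inflation under (A2), because it enforces $F(\tau_j\mid X_{n+j})\le\alpha$. The next result shows that both conclusions depend on the model being correct, and that Theorem 1 is specific to the score in (1).

**Proposition 2.** *Fix $\alpha,\eta\in(0,1)$ and $\epsilon>0$. In each case below, there are a grid and an uncensored model $\log T=X+\sigma Z$, with $Z$ standard normal and independent of $X$, such that $\liminf_{n,m\to\infty}\mathrm{PE}\ge1-\eta$.*

*(a) The clipped band is used with the correct model.*

*(b) The band (2), or its conservative variant, is used with the fitted model $\log T=(1+\epsilon)X+\sigma Z$.*

In case (b), the fitted model ranks the patients perfectly at every time.

### 2.4 Horizon Calibration under Right-Censoring

Our method accepts any fixed risk scores $0\le\pi_1(x)\le\dots\le\pi_K(x)\le\pi_{K+1}(x):=1$. The default is $\pi_k=\hat F_k$.

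It makes two changes to (2). First, at time $t_k$ it counts the calibration patients who would be wrongly certified then *or later*, if the current threshold stayed in force. Second, it never lets the threshold increase with time.

**Algorithm 1: Construction of calibrated personal horizons**

*Input:* the data, scores $\pi_k$, censoring model $\hat S_C$, level $\beta\in(0,1)$, and retention parameter $\gamma\in(0,1]$.

1. Independently retain each calibration patient who has $E_i=1$ or $\tilde T_i>t_K$, with probability $\min\{1,\gamma/\hat S_C(\tilde T_i\wedge t_K\mid X_i)\}$. Let $I$ be the retained set and $N=|I|$.
2. For $i\in I$, let $d_i$ be the first $k$ with $T_i\le t_k$, or $K+1$ if there is none. Set $W_{ik}=\pi_{k\vee d_i}(X_i)$.
3. Set $v_0=\beta$. For $k=1,\dots,K$, let $v_k$ be the largest $v\in(0,v_{k-1}]$ such that
$$
\frac{1+\#\{i\in I:W_{ik}<v\}}{N+1}<\beta\,\frac{\#\{j:\pi_k(X_{n+j})<v\}}m, \tag{3}
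$$
or zero if there is none.
4. Output $\tau_j=\max\{t_k:\pi_k(X_{n+j})<v_k\}$, with $\max\emptyset=0$.

The index $d_i$ is observed for every retained patient. The maximum in Step 3 exists because both counts are left-continuous step functions of $v$. Since scores increase and thresholds decrease with $k$, we have $\mathcal R_k=\{j:\pi_k(X_{n+j})<v_k\}$.

Let $\rho(X,T)$ be the conditional probability that a patient is retained, and assume $\mathbb E\rho>0$. The quality of the censoring correction is measured by

$$
\Delta=\mathbb E\big[(1-\rho/\mathbb E\rho)_+\big],
$$

the total variation distance between the original and retained laws of $(X,T)$. A patient is eligible in Step 1 exactly when $C>T\wedge t_K$. Hence (A1) and $S_C(t_K\mid X)\ge\gamma$ imply $\rho\equiv\gamma$ and $\Delta=0$. No follow-up beyond the grid is needed.

### 2.5 Theoretical Guarantees for Calibrated Horizons

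**Theorem 3.** *Algorithm 1 has the following properties for all $n$, $m$, and grids.*

*(a) For any scores, any $k\in[K]$, and any $q\in(0,1]$,*

$$
\mathrm{FCR}_k\le\beta+\Delta/q+\mathbb P[0<|\mathcal R_k|<qm],\qquad \mathrm{PE}\le\beta+\Delta.
$$

*Taking $q=1/m$ shows that the procedure is horizon-calibrated at level $\beta$ when $\Delta=0$. The FCR bound also holds with $k$ replaced by any stopping time $\kappa\in[K]$ of the sequence $(v_k,|\mathcal R_k|)_{k\in[K]}$.*

*(b) Under (A2), with the default scores, the procedure is horizon-calibrated at level $\beta$ for any $\Delta$.*

For example, $\kappa$ may be the first time at which at most 50 patients remain certified, or $K$ if this never occurs.

Because the thresholds can only decrease, one might expect a fine grid to drive them to zero. The next bound rules this out, as it does not depend on the number of grid points.

**Theorem 4.** *Assume (A2) and $\Delta=0$, and use the default scores. Fix $k\in[K]$ and $\epsilon\in(0,1/3)$. Put $u=(1-3\epsilon)\beta$ and $a_k=\mathbb P[F_k(X)<u]$. Conditionally on $N$, with probability at least*

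$$
1-2e^{-Nua_k\epsilon^2/3}-e^{-ma_k\epsilon^2/2},
$$

*we have, for every $l\le k$,*

$$
\{j:F_l(X_{n+j})<u\}\subseteq\mathcal R_l\subseteq\{j:F_l(X_{n+j})<\beta\}.
$$

### 2.6 The Exact Price of Horizon Calibration

By Theorem 4, the default scores recover the true conditional quantiles on the grid. Screening for a single time can certify more patients, because it constrains only their average risk. Its optimal yield at level $\alpha\in(0,1)$ is

$$
r_k=\max\big\{\mathbb E[a(X)]:\ a:\mathcal X\to[0,1],\ \ \mathbb E[a(X)F_k(X)]\le\alpha\,\mathbb E[a(X)]\big\}. \tag{4}
$$

Here $a(x)$ is a selection probability, and a randomized threshold on $F_k$ attains the maximum. We have $r_1\ge\dots\ge r_K$, although the optimal selections need not be nested when survival curves cross.

For $c\in(0,1]$, we say that a sequence of procedures has *yield fraction $c$* if

$$
\mathbb E\big[(c\,r_k-|\mathcal R_k|/m)_+\big]\to0\quad\text{for every }k
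$$

as the sample sizes grow. Define $h(b)=b+(1-b)\log(1-b)$, an increasing convex bijection of $[0,1]$, and let

$$
B(\alpha,c)=\max_{0\le b\le1}\ \frac{c-1+b}{c}\,\min\left\{1,\frac\alpha{h(b)}\right\}, \tag{5}
$$

with $\alpha/0=\infty$. Lemma 7 evaluates this maximum. If $b_c$ is the largest root in $[0,1)$ of $b+c\log(1-b)=0$, then

$$
B(\alpha,c)=\begin{cases}\alpha/b_c,&h(b_c)\ge\alpha,\\[2pt] 1-\{1-h^{-1}(\alpha)\}/c,&h(b_c)<\alpha.\end{cases} \tag{6}
$$

**Theorem 5.** *Fix $\alpha,\beta\in(0,1)$ and $c\in(0,1]$, and write $B=B(\alpha,c)$.*

*(a) For every distribution and grid, there is a rule $\tau^\circ=\tau^\circ(X,\xi)$, where $\xi$ is an independent uniform variable, such that*

$$
\mathbb P[\tau^\circ\ge t_k]\ge c\,r_k,\qquad \mathbb P[T\le\tau^\circ,\ \tau^\circ\ge t_k]\le B\,c\,r_k\qquad\text{for all }k\in[K]. \tag{7}
$$

*(b) Suppose $\beta>B$ and $\Delta=0$, and fix $0<\eta<(\beta-B)/3$. Algorithm 1, with the optimized scores described below, is horizon-calibrated at level $\beta$ for every survival model and all sample sizes. If $|\hat F_k-F_k|\le\eta$ for all $k$, it also has yield fraction $c$.*

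*(c) Suppose $\beta<B$. There are an uncensored distribution and a grid for which no sequence of procedures has yield fraction $c$ while being horizon-calibrated at level $\beta$. This includes procedures that know the distribution.*

**Optimized scores.** Round the model down to $\bar F_k=\eta(\lfloor\hat F_k/\eta\rfloor-1)_+$. The values of $(\bar F_1,\dots,\bar F_K)$ divide $\mathcal X$ into finitely many cells. Estimate their probabilities from $n_0$ independent unlabeled patients, where $n_0\to\infty$ in the yield statement. For this empirical population, with risks $\bar F_k$, the constraints (7) form a linear feasibility problem. Let $\tau^\circ$ be a solution, set to zero on unobserved cells. Append an independent $\xi$ to each patient's covariates and use $\pi_k(x,\xi)=\mathbb I[t_k>\tau^\circ(x,\xi)]$.

Three cases illustrate the trade-off.

- Full yield has threshold $B(\alpha,1)=h^{-1}(\alpha)$, which is asymptotic to $\sqrt{2\alpha}$ because $h(b)\sim b^2/2$.
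- For $c=1/(2\log2)$ we have $b_c=1/2$. Thus $B=2\alpha$ whenever $\alpha\le h(1/2)\approx0.153$.
- We have $B(\alpha,c)>\alpha$ for every $c>0$. At the original level $\alpha$, no fixed fraction of the oracle yield can be guaranteed.

The hardest case for full yield is simple: $T=X+Z$, where $X$ and $Z$ are independent standard exponential variables.

### 2.7 Extension: From Horizons to Complete Bands

Run Algorithm 1 at every level $\beta$, with the default scores and the same retained set, and define

$$
\hat L(t_k;X_{n+j})=1-\inf\{\beta\in(0,1):j\in\mathcal R_k(\beta)\},\qquad\inf\emptyset=1. \tag{8}
$$

By Lemma 8, this curve is nonincreasing in time, is at most $\hat S_T$, and exceeds $1-\beta$ exactly on $\mathcal R_k(\beta)$. Theorem 3 therefore covers both of its readings at each fixed level.

An upper curve follows by reversing time. Process $t_K,\dots,t_1$ with test scores $\hat S_T(t_k\mid X_{n+j})$ and calibration scores $\hat S_T(t_{k\wedge(d_i-1)}\mid X_i)$, taking $\hat S_T(0\mid x)=1$. A high-risk claim at $t_k$ is wrong when $T>t_k$. Let $\hat U$ be the infimum of the levels at which a patient is selected. The same proofs apply in this reversed order, and $\hat L\le\hat S_T\le\hat U$.

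Under (A2) and $\Delta=0$, both curves converge in probability to the true survival curve on the grid. This follows from Theorem 4 and its mirror image, because almost every $x$ satisfies $\mathbb P[F_k(X)<u]>0$ for all $u>F_k(x)$.

## 3 Numerical Values

The table evaluates the worst-case formulas above. These are not simulation results.

| Level $\alpha$ | Personal error of (2), large cohort | Personal error of (2), $m=1$ | Level for full yield, $B(\alpha,1)$ | Level for half yield, $B(\alpha,1/2)$ |
|---|---|---|---|---|
| 0.01 | 0.047 | 0.056 | 0.138 | 0.013 |
| 0.05 | 0.155 | 0.200 | 0.299 | 0.063 |
| 0.10 | 0.246 | 0.330 | 0.412 | 0.126 |
| 0.20 | 0.373 | 0.522 | 0.561 | 0.251 |

For instance, horizons that certify as many patients as optimal 95% screening at every time can be guaranteed only about 70% reliability. Certifying half as many raises this to about 94%.

## 4 Discussion

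A survival band makes a statement about a cohort at each time, and it suggests a statement about each patient across times. Algorithm 1 supports both. Theorem 5 shows that the worst-case cost of horizon calibration persists even with unlimited data and a known distribution.

The results have limitations. Horizon calibration controls averages and does not imply coverage conditional on a patient's covariates. In particular, the optimized scores may give long horizons to some high-risk patients, so the default scores are better suited to individual counseling. Rejection sampling discards data and introduces randomness. We have not evaluated the method empirically.

Two questions remain open. One is whether the recursion can use censoring weights directly and keep its finite-sample guarantee. The other is the exact trade-off under the weaker requirement that only the FDR at each time and the overall personal error be controlled.

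## Appendix A: Mathematical Proofs

We repeatedly use the representation $T=Q(V\mid X)$, where $Q$ is the conditional quantile function and $V$ is uniform and independent of $X$. Then $T\le t$ if and only if $V\le F(t\mid X)$. In particular, $V\le F(T\mid X)$, with equality when $F(\cdot\mid X)$ is continuous.

### A.1 Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** By symmetry, $\mathrm{PE}=\mathbb P[T_{n+1}\le\tau_1]$.

**Step 1: The finite-sample bound.** Suppose there is no censoring and $T_{n+1}\le\tau_1$. By (2), some $k$ satisfies $T_{n+1}\le t_k$ and $\hat H_k(F_k(X_{n+1}))\le\alpha$. Since $V_{n+1}\le F_k(X_{n+1})$, it follows that

$$
D:=\#\{i\le n+1:T_i\le T_{n+1},\ V_i\le V_{n+1}\}\le\alpha(n+1).
$$

Condition on $V_1,\dots,V_{n+1}$, and let $\ell$ be the rank of $V_{n+1}$. For the $\ell$ indices with $V_i\le V_{n+1}$, put $T_i'=Q(V_{n+1}\mid X_i)$. These variables are conditionally i.i.d., with $T_i'\ge T_i$ and $T_{n+1}'=T_{n+1}$. Hence $D\ge\#\{i:T_i'\le T_{n+1}'\}$, where the count is over these $\ell$ indices.

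By exchangeability, this count is at most $\alpha(n+1)$ with conditional probability at most $\alpha(n+1)/\ell$. As $\ell$ is uniform on $[n+1]$,

$$
\mathrm{PE}\le\frac1{n+1}\sum_{\ell=1}^{n+1}\min\left\{1,\frac{\alpha(n+1)}\ell\right\}\le\int_0^1\min\{1,\alpha/s\}\,ds=\alpha\{1+\log(1/\alpha)\}.
$$

**Step 2: Passage to the population.** In part (b), $\mathbb E[E_i\hat w_i\mid X_i,T_i]=1$. The Glivenko–Cantelli theorem with integrable weights shows that $\hat H_k$ and $\hat G_k$ converge uniformly to

$$
H_k(v)=\mathbb P[T\le t_k,\ \hat F(T\mid X)\le v],\qquad G_k(v)=\mathbb P[\hat F_k(X)\le v].
$$

Under (A2) and continuity, $H_k(v)=\mathbb E[F_k(X)\wedge v]$.

For $\eta\ge0$, let $\bar v_k^\eta$ be the largest $v\in[0,1]$ with $H_k(v)\le\alpha G_k(v)+\eta$. The set of such $v$ contains zero. It is compact because $H_k$ is continuous and $G_k$ is upper semicontinuous. Therefore $\bar v_k^\eta\downarrow\bar v_k:=\bar v_k^0$ as $\eta\downarrow0$.

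For fixed $\eta>0$, with probability tending to one, (2) implies $F_k(X_{n+1})\le\bar v_k^\eta$. Letting $\eta\downarrow0$ gives

$$
\limsup\mathrm{PE}\le\mathbb P[\exists k:V\le F_k(X)\le\bar v_k]=\mathbb E Y,
$$

where $Y=\max\{F_k(X):F_k(X)\le\bar v_k\}$ and $\max\emptyset=0$.

**Step 3: Constraints at record thresholds.** Let $k_1<\dots<k_J=K$ be the indices $k$ with $\bar v_k>\bar v_l$ for all $l>k$. Put $y_i=\bar v_{k_i}$ and $y_{J+1}=0$. Then $y_1=\max_k\bar v_k$, and $\bar v_l\le y_{i+1}$ whenever $l>k_i$. Define

$$
s_i=\mathbb P[Y>y_{i+1}],\qquad g_i=\mathbb E\big[Y\,\mathbb I[y_{i+1}<Y\le y_i]\big],
$$

so that $s_0=0$ and $\mathbb EY=\sum_{i=1}^Jg_i$.

If $Y>y_{i+1}$, the maximum defining $Y$ is attained at some $k\le k_i$, and so $F_{k_i}(X)\ge Y$. Consequently,

$$
g_i+y_is_{i-1}\le H_{k_i}(y_i)\le\alpha G_{k_i}(y_i)\le\alpha(1-s_{i-1}).
$$

Also $g_i\le y_i(s_i-s_{i-1})$, which gives $g_is_i\le(s_i-s_{i-1})(g_i+y_is_{i-1})$. Thus $g_i\le s_i-s_{i-1}$ and, when $s_i>0$,

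$$
g_i\le\alpha(1-s_{i-1})(1-s_{i-1}/s_i). \tag{9}
$$

**Step 4: Summing the constraints.** Let $\psi(a)=\int_a^1(1-s)\max\{2,1/s\}\,ds$. Integration shows that $\Gamma(\alpha)=\alpha+\alpha\psi(\alpha)$.

If $s_J<\alpha$, then $\mathbb EY\le s_J<\Gamma(\alpha)$. Otherwise, take the first $i$ with $s_i\ge\alpha$, and put $a=s_{i-1}$ and $b=s_i$. The terms before $g_i$ sum to at most $a$. By (9) and Lemma 6, those after it sum to at most $\alpha\psi(b)$. Hence

$$
\mathbb EY\le a+\alpha(1-a)(1-a/b)+\alpha\psi(b).
$$

The right side is convex in $a\in[0,\alpha]$. At $a=0$ it equals $\alpha+\alpha\psi(b)\le\Gamma(\alpha)$. At $a=\alpha$ it is at most $\Gamma(\alpha)$ by Lemma 6. This proves the upper bound in (b).

**Step 5: Sharpness.** Choose $0=s_0<\dots<s_K=1$ and $z_1,\dots,z_K\in(0,1)$. Let $X\in[K]$ have $\mathbb P[X\le i]=s_i$, and set

$$
\log T=X+\sigma Z,\qquad t_i=\exp\{i+\sigma\Phi^{-1}(z_i)\}, \tag{10}
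$$

where $\Phi$ is the standard normal distribution function. The grid is increasing for small $\sigma$. The function $F_i(x)$ is strictly decreasing, with $F_i(i)=z_i$. As $\sigma\to0$, it tends to one for $x<i$ and to zero for $x>i$. Thus $G_i(z_i)=1-s_{i-1}$ and $H_i(z_i)\to z_is_i$.

Whenever $H_i(v)<\alpha G_i(v)$ at $v=\hat F_i(i)$, all test patients with $X=i$ are selected at $t_i$ with probability tending to one. They then contribute at least $(s_i-s_{i-1})z_i$ to $\liminf\mathrm{PE}$.

For (b), let $s_1=\alpha,\dots,s_{K-1}=1/2$ partition $[\alpha,1/2]$, and take $z_i=(1-\eta)\alpha(1-s_{i-1})/s_i$. For small $\sigma$, the strict inequality holds for every $i$. As the partition is refined, the total contribution tends to

$$
(1-\eta)\,\alpha\left\{1+\int_\alpha^{1/2}\frac{1-s}s\,ds+\frac14\right\}=(1-\eta)\Gamma(\alpha).
$$

For (a) with $m=1$, selection requires only $\hat H_i(z_i)\le\alpha$. Let $s_1,\dots,s_K$ partition $[\alpha,1]$ and take $z_i=(1-\eta)\alpha/s_i$. The same argument gives $(1-\eta)\alpha\{1+\log(1/\alpha)\}$. Letting $\eta\to0$ completes both parts. ∎

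**Proof of Proposition 2.** Use (10) with $s_i=i/K$ and $z_i=z$. Put $\zeta=\Phi^{-1}(z)$ and $v=\hat F_i(i)$. In both cases, $G_i(v)=(K-i+1)/K$.

In (a), the limit of the modified $\hat H_i(v)$ is $\mathbb E[F_i(X)\,\mathbb I[X\ge i]]$. This tends to $z/K$ as $\sigma\to0$.

In (b), $\hat F(T\mid X)=\Phi(Z-\epsilon X/\sigma)$ and $v=\Phi(\zeta-\epsilon i/\sigma)$. Therefore

$$
H_i(v)=\mathbb P\big[Z\le\zeta+(i-X)/\sigma,\ \ Z\le\zeta-\epsilon(i-X)/\sigma\big]\longrightarrow z/K,
$$

because one of the two bounds tends to $-\infty$ unless $X=i$. Also $v\to0$, so the additional requirement of the conservative band holds.

For small $\sigma$, the strict inequality in Step 5 thus holds whenever $K-i+1\ge1/\alpha$. Hence $\liminf\mathrm{PE}\ge z\{1-1/(\alpha K)\}$. Take $z$ close to one and $K$ large. ∎

### A.2 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Condition on $I$. The retained pairs $(X_i,T_i)$ are i.i.d. from the law $P'$ with density $\varrho=\rho/\mathbb E\rho$ relative to the original law. They are independent of the test pairs. Define $d_{n+j}$ and $W_{n+j,k}$ for test patients as in Algorithm 1. A fixed $k$ is a special case of a stopping time $\kappa$, so we treat the latter.

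**Step 1: Errors have small scores.** Suppose $j\in\mathcal R_k$ and $T_{n+j}\le\tau_j=t_l$. Then $k\vee d_{n+j}\le l$, so

$$
W_{n+j,k}\le\pi_l(X_{n+j})<v_l\le v_k.
$$

The false coverage proportion at $\kappa$ is therefore at most $\sum_jD_j$, where

$$
D_j=\frac{\mathbb I[W_{n+j,\kappa}<v_\kappa]}{|\mathcal R_\kappa|\vee1}.
$$

Note that $D_j>0$ implies $j\in\mathcal R_\kappa$.

**Step 2: A symmetric recursion.** Fix $j$, and let $I^*=I\cup\{n+j\}$ and $R_l^*(v)=1+\#\{j'\ne j:\pi_l(X_{n+j'})<v\}$. Define $v_l^*$ by the recursion in Algorithm 1, with (3) replaced by

$$
\frac{\#\{i\in I^*:W_{il}<v\}}{N+1}<\beta\,\frac{R_l^*(v)}m. \tag{11}
$$

Let $\kappa^*$ be the same stopping rule applied to $(v_l^*,R_l^*(v_l^*))_l$. These sequences and $\kappa^*$ are symmetric functions of the pairs indexed by $I^*$.

Consider the event that $\kappa=k$ and $\omega:=W_{n+j,k}<v_k$. For all $l\le k$ and $v>\omega$,

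$$
\pi_l(X_{n+j})\le W_{n+j,l}\le\omega<v.
$$

So (3) and (11) coincide for $v>\omega$ at *every* time $l\le k$. Since $v_l\ge v_k>\omega$, induction on $l$ gives $v_l^*=v_l$ and $R_l^*(v_l^*)=|\mathcal R_l|$ for all $l\le k$. Hence $\kappa^*=k$ on this event. We conclude that

$$
D_j\le\frac{\mathbb I[W_{n+j,\kappa^*}<v^*_{\kappa^*}]}{R^*_{\kappa^*}(v^*_{\kappa^*})}.
$$

**Step 3: Exchangeability.** Write $\varrho_j=\varrho(X_{n+j},T_{n+j})$. Weighting by $\varrho_j$ changes the law of this one test pair to $P'$, which makes the pairs in $I^*$ exchangeable. Let $\mathbb E'$ denote expectation under the changed law. Then

$$
\mathbb E[\varrho_jD_j]\le\mathbb E'\left[\frac{\#\{i\in I^*:W_{i\kappa^*}<v^*_{\kappa^*}\}}{(N+1)\,R^*_{\kappa^*}(v^*_{\kappa^*})}\right]\le\frac\beta m.
$$

The last inequality follows from (11) if $v^*_{\kappa^*}>0$. Otherwise the count is zero.

**Step 4: Removing the weight.** We have $D_j\le\varrho_jD_j+(1-\varrho_j)_+D_j$, and

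$$
\sum_j(1-\varrho_j)_+D_j\le\mathbb I[0<|\mathcal R_\kappa|<qm]+\frac1{qm}\sum_j(1-\varrho_j)_+.
$$

Taking expectations proves the FCR bound. With $\kappa=1$, Step 1 also gives $\mathbb I[T_{n+j}\le\tau_j]\le m\varrho_jD_j+(1-\varrho_j)_+$. Thus $\mathrm{PE}\le\beta+\Delta$.

For (b), condition on the observed data and the retention decisions. The horizons are then fixed. Each patient with $\tau_j>0$ fails by $\tau_j$ with probability $F(\tau_j\mid X_{n+j})<v_0=\beta$. Averaging over $\mathcal R_k$ proves the claim. ∎

**Proof of Theorem 4.** If $N\epsilon\beta a_k<1$, then $2e^{-Nua_k\epsilon^2/3}>2e^{-1/9}>1$, and there is nothing to prove. Assume otherwise. For $l\le k$, put $a_l=\mathbb P[F_l(X)<u]\ge a_k$ and

$$
A_l=\#\{i\in I:F_l(X_i)<u,\ V_i<u\},\qquad A_l'=\#\{j:F_l(X_{n+j})<u\}.
$$

Since $W_{il}\ge F_l(X_i)\vee V_i$, we have $\#\{i\in I:W_{il}<u\}\le A_l$.

Both $A_l$ and $A_l'$ count i.i.d. points in sets that shrink with $l$. Each count is therefore a binomial thinning of its predecessor, so $A_l/(Nua_l)$ and $A_l'/(ma_l)$ are martingales with mean one. Apply Doob's maximal inequality to their exponentials, and bound the terminal binomial moment generating functions as in Chernoff's inequality. This gives

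$$
\mathbb P\left[\max_{l\le k}\frac{A_l}{Nua_l}\ge1+\epsilon\right]\le e^{-Nua_k\epsilon^2/3},\qquad
\mathbb P\left[\min_{l\le k}\frac{A_l'}{ma_l}\le1-\epsilon\right]\le e^{-ma_k\epsilon^2/2}.
$$

Outside these events, for all $l\le k$,

$$
\frac{1+A_l}{N+1}\le\epsilon\beta a_l+(1+\epsilon)(1-3\epsilon)\beta a_l\le(1-\epsilon)\beta a_l<\beta\,\frac{A_l'}m.
$$

Thus $v=u$ satisfies (3) at every $l\le k$. By induction, $u\le v_l\le\beta$ for all such $l$. ∎

### A.3 Proof of Theorem 5

**Proof of part (a).** We pass to a dual problem and bound it by integrating the screening constraints against $ds/s$, where $s$ is the selected fraction of the population.

**Step 1: Duality.** A randomized rule is a measurable map from $\mathcal X$ to the probability simplex on $\{t_0,\dots,t_K\}$. Associate with it the numbers $y_k=\mathbb P[\tau\ge t_k]$ and $e_k=\mathbb P[T\le\tau,\ \tau\ge t_k]$. The attainable vectors $(y,e)$ form a compact convex subset of $\mathbb R^{2K}$, being a continuous linear image of a weak-star compact convex set of rules.

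Suppose no rule satisfies (7). Strict separation gives vectors $\lambda,\mu$ such that

$$
\sup_\tau\sum_k(\lambda_ky_k-\mu_ke_k)<c\sum_k\lambda_kr_k-Bc\,\bar M,\qquad\bar M:=\sum_k\mu_kr_k.
$$

Both vectors are nonnegative, because (7) allows arbitrarily large $y_k$ and arbitrarily negative $e_k$.

Write $\Lambda_k=\sum_{l\le k}\lambda_l$ and $M_k=\sum_{l\le k}\mu_l$, with $\Lambda_0=M_0=0$. Pointwise maximization shows that the supremum equals $\mathbb Ew$, where

$$
w=\max_{0\le k\le K}\{\Lambda_k-M_kF_k(X)\}.
$$

We will obtain a contradiction by proving

$$
c\sum_k\lambda_kr_k-\mathbb Ew\le Bc\,\bar M. \tag{12}
$$

**Step 2: Reduction to two numbers.** Set $r_0=1$ and $k(s)=\max\{k:r_k\ge s\}$ for $s\in(0,1]$. This function is nonincreasing, and

$$
\int_0^1\Lambda_{k(s)}\,ds=\sum_k\lambda_kr_k,\qquad\int_0^1M_{k(s)}\,ds=\bar M.
$$

Let $w_0=\max_{0\le k\le K}(\Lambda_k-M_k)\ge0$. Since $F_k\le1$, we have $w\ge w_0$. For $z>w_0$, let $\ell(z)$ be the length of the initial interval $\{s:\Lambda_{k(s)}>z\}$, and let $g(z)=\ell(z)\wedge\mathbb P[w>z]$. Define

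$$
L=\int_{w_0}^\infty\ell(z)\,dz,\qquad G=\int_{w_0}^\infty g(z)\,dz.
$$

Because $(\Lambda_k-w_0)_+\le M_k$,

$$
L=\int_0^1(\Lambda_{k(s)}-w_0)_+\,ds\le\bar M. \tag{13}
$$

Moreover, $\sum_k\lambda_kr_k\le w_0+L$ and $\mathbb Ew\ge w_0+G$. As $c\le1$, the left side of (12) is at most $cL-G$. This proves (12) if $L=0$. Otherwise, put $b=1-G/L\in[0,1]$.

**Step 3: Using the screening oracles.** Fix $s$ with $k=k(s)\ge1$. Multiplying an optimizer of (4) by $s/r_k$ gives a function $a$ with values in $[0,1]$ such that $\mathbb E[a(X)]=s$ and $\mathbb E[a(X)F_k(X)]\le\alpha s$. The definition of $w$ gives $M_kF_k(X)\ge(\Lambda_k-w)_+$. Therefore

$$
\begin{aligned}
\alpha sM_k&\ge\mathbb E[a(X)(\Lambda_k-w)_+]
=\int_{w_0}^\infty\mathbb I[\Lambda_k>z]\ \mathbb E\big[a(X)\,\mathbb I[w\le z]\big]\,dz\\
&\ge\int_{w_0}^\infty\mathbb I[\Lambda_k>z]\,\big(s-\mathbb P[w>z]\big)_+\,dz.
\end{aligned}
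$$

The resulting inequality also holds when $k(s)=0$, since both sides vanish. Divide by $s$ and integrate over $(0,1]$. When $\ell(z)>0$, the inner integral is

$$
\int_0^{\ell(z)}\left(1-\frac{\mathbb P[w>z]}s\right)_+ds=\ell(z)-g(z)-g(z)\log\frac{\ell(z)}{g(z)}=\ell(z)\,h\!\left(1-\frac{g(z)}{\ell(z)}\right),
$$

where the logarithmic term is zero if $g(z)=0$. Tonelli's theorem and Jensen's inequality now give

$$
\alpha\bar M\ge\int_{\{z>w_0:\ \ell(z)>0\}}\ell(z)\,h\!\left(1-\frac{g(z)}{\ell(z)}\right)dz\ge L\,h(b). \tag{14}
$$

**Step 4: Conclusion.** By (13) and (14), $L\le\bar M\min\{1,\alpha/h(b)\}$. Using (5),

$$
cL-G=L(c-1+b)\le\bar M\min\{1,\alpha/h(b)\}\,(c-1+b)_+\le Bc\,\bar M.
$$

This proves (12). ∎

**Proof of part (b).** Conditionally on the unlabeled sample, the scores are fixed. Horizon calibration therefore follows from Theorem 3(a).

Now suppose $|\hat F_k-F_k|\le\eta$, so that $F_k-3\eta\le\bar F_k\le F_k$. Fix a small $\delta>0$ such that

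$$
\beta':=B\,\frac{1+\delta}{1-\delta}+3\eta<\beta.
$$

With probability tending to one, the empirical probability $\hat P(A)$ of every cell $A$ of positive probability lies in $[(1-\delta)P(A),(1+\delta)P(A)]$. Work on this event.

If $a$ attains (4), select cell $A$ with probability $(1-\delta)\,\mathbb E[a(X)\,\mathbb I[X\in A]]/\hat P(A)$, which is at most one. Since $\bar F_k\le F_k$, this rule is feasible for the empirical version of (4). The empirical optimal yield is thus at least $(1-\delta)r_k$.

The proof of part (a) uses only a nondecreasing vector of risks in $[0,1]^K$, so it applies to the empirical population. The resulting rule has empirical yields $\hat y_k\ge c(1-\delta)r_k$ and errors $\hat e_k\le B\hat y_k$. Its true yields and errors satisfy

$$
y_k\ge\frac{\hat y_k}{1+\delta}\ge\frac{1-\delta}{1+\delta}\,c\,r_k,\qquad
e_k\le\frac{\hat e_k}{1-\delta}+3\eta\,y_k\le\beta'y_k.
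$$

At $v=\beta$, the two counts in (3) are binomial with parameters $(N,e_k)$ and $(m,y_k)$. Also, $N\to\infty$ in probability. If $r_k>0$, the gap $\beta y_k-e_k$ is bounded away from zero, so Chebyshev's inequality shows that (3) holds with probability tending to one.

The indices with $r_k>0$ form an initial segment of $[K]$. Hence, with probability tending to one, $v_k=\beta$ and $|\mathcal R_k|/m\ge y_k-\delta$ for all of them. Since $\delta$ can be arbitrarily small, the procedure has yield fraction $c$. ∎

**Proof of part (c).** Let $b\in(0,1)$ attain (5), as in Lemma 7. Put $\theta=\min\{1,\alpha/h(b)\}$ and $d=-\log(1-b)$. Take the grid $t_k=k\delta$, let $X$ be standard exponential, and set

$$
F(t\mid x)=\theta\,(1-e^{x-t})_+\qquad\text{for }t\le t_K.
$$

The remaining mass of $T$ lies beyond $t_K$.

**Step 1: The oracle yield.** For $t_k\ge d$, the set $\{X\ge t_k-d\}$ has probability $e^{-t_k}/(1-b)$. By memorylessness, its average risk at $t_k$ is

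$$
\theta\int_0^d(1-e^{x-d})\,e^{-x}\,dx=\theta\,h(b)\le\alpha.
$$

Thus $r_k\ge\underline r_k:=\mathbb I[t_k\ge d]\,e^{-t_k}/(1-b)$.

**Step 2: A constraint on every procedure.** Define

$$
Y_k=\frac{|\mathcal R_k|}m,\qquad Z_k=\frac{\sum_{j\in\mathcal R_k}F(\tau_j\mid X_{n+j})}{|\mathcal R_k|\vee1}\in[0,\theta].
$$

The procedure does not observe the test outcomes, so $\mathbb EZ_k=\mathrm{FCR}_k$. Let $\omega_k=e^{t_k}-e^{t_{k-1}}$. Since $\theta-F(t\mid x)=\theta\min\{1,e^{x-t}\}$ for $t\le t_K$,

$$
\sum_k\omega_kY_k(\theta-Z_k)=\frac1m\sum_j(e^{\tau_j}-1)\{\theta-F(\tau_j\mid X_{n+j})\}\le\frac\theta m\sum_je^{X_{n+j}\wedge t_K}.
$$

The right side has expectation $\theta(1+K\delta)$. Furthermore,

$$
Y_k(\theta-Z_k)\ge c\,\underline r_k(\theta-Z_k)-(c\,\underline r_k-Y_k)_+.
$$

If a sequence of procedures is horizon-calibrated at level $\beta$ and has yield fraction $c$, taking expectations and limits gives

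$$
c(\theta-\beta)\sum_k\omega_k\underline r_k\le\theta(1+K\delta). \tag{15}
$$

**Step 3: Choice of grid.** For $t_k\ge d$, we have $\omega_k\underline r_k=(1-e^{-\delta})/(1-b)$. Suppose (15) held for all $K$ and $\delta$. Dividing by $K\delta$, then letting $K\to\infty$ and $\delta\to0$, would give $c(\theta-\beta)\le\theta(1-b)$. Equivalently,

$$
\beta\ge\theta\,\frac{c-1+b}c=B.
$$

Therefore, when $\beta<B$, inequality (15) fails for some finite grid. ∎

### A.4 Auxiliary Results

**Lemma 6.** *Let $\psi(a)=\int_a^1(1-s)\max\{2,1/s\}\,ds$. For $0<a\le b\le1$,*

$$
(1-a)(1-a/b)\le\psi(a)-\psi(b).
$$

*Proof.* If $a+b<1$, then $s(1-s)\ge a(1-a)$ on $[a,b]$. Hence

$$
\psi(a)-\psi(b)\ge\int_a^b\frac{a(1-a)}{s^2}\,ds=(1-a)(1-a/b).
$$

If $a+b\ge1$, use $\psi(a)-\psi(b)\ge(b-a)(2-a-b)$ together with

$$
b(2-a-b)-(1-a)=(1-b)(a+b-1)\ge0.\qquad∎
$$

**Lemma 7.** *The maximum in (5) is attained at $b^\star=\max\{h^{-1}(\alpha),b_c\}\in(0,1)$. It equals (6) and lies in $(\alpha,1)$.*

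*Proof.* The objective is increasing on $[0,h^{-1}(\alpha)]$. Beyond this interval, its derivative has the sign of

$$
h(b)-(c-1+b)h'(b)=b+c\log(1-b).
$$

This strictly concave function vanishes at zero, is positive on $(0,b_c)$, and is negative on $(b_c,1)$. Thus $b^\star$ is the maximizer.

At $b_c$ we have $h(b_c)=(c-1+b_c)\,b_c/c$, which gives the first case of (6). Substituting $h^{-1}(\alpha)$ gives the second. The objective decreases strictly on $[b^\star,1]$ to the value $\alpha$, so $B>\alpha$. Finally, $B<1$ because $b^\star<1$. ∎

**Lemma 8.** *The curve (8) is nonincreasing in $k$ and satisfies $\hat L\le\hat S_T$. Moreover, $\hat L(t_k;X_{n+j})>1-\beta$ if and only if $j\in\mathcal R_k(\beta)$.*

*Proof.* The first two claims follow from $\mathcal R_{k+1}(\beta)\subseteq\mathcal R_k(\beta)$ and $v_k\le\beta$.

By maximality in the recursion, $j\in\mathcal R_k(\beta)$ if and only if there are numbers

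$$
\beta\ge u_1\ge\dots\ge u_k>\hat F_k(X_{n+j})
$$

such that each $u_l$ satisfies (3) at time $t_l$. This property persists when $\beta$ increases. It also persists when $\beta$ and all the $u_l$ decrease by the same sufficiently small amount, because (3) is strict and its counts are left-continuous step functions. The levels at which $j$ is selected thus form a possibly empty open interval with right endpoint one, which proves the last claim. ∎
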